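\documentclass[letterpaper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{On the Locality of Codeword Symbols \\ under Randomized Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A systematic $(n,q^k,d)_q$ code with information locality $r$ satisfies $n\ge k+\lceil k/r\rceil+d-2$. We ask whether this remains true when repair reads $r$ randomly and non-adaptively chosen coordinates, and may fail with probability $\eps<1/2$ on each codeword. Linear codes gain nothing from this freedom. We show that for every $r\ge2$ and $\eps>0$, non-linear codes over polynomial-size alphabets beat the bound by $\Omega(k/\log k)$, and for large $k$ and $q$ we determine the least possible value of $n-k-d$ up to an additive constant. If parity symbols must be repairable too, then the original bound holds whenever $\eps<1/3$ and $q$ is large in terms of $r$ and $\eps$. No constant larger than $1/3$ has this property for all $r$.
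\end{abstract}

\section{Introduction}

A coordinate of a code has locality $r$ when its value can be computed from at most $r$ other coordinates. Gopalan, Huang, Simitci and Yekhanin~\cite{GHSY} proved that a systematic linear $[n,k,d]_q$ code whose information symbols have locality $r$ satisfies
\begin{equation}
\label{eq:classic}
n\ge k+\left\lceil\frac kr\right\rceil+d-2,
\end{equation}
and Pyramid codes~\cite{HCL} attain this bound. Papailiopoulos and Dimakis~\cite{PD} extended it to non-linear codes, and Cadambe and Mazumdar~\cite{CM} gave a version that depends on the alphabet. Forbes and Yekhanin~\cite{FY} showed that when $r|k$ and $r<k$, non-linear codes meeting~\eqref{eq:classic} have the same local structure as linear ones. Their key step is that the local constraints of such a code are \emph{reversible}: any $r$ of the $r+1$ symbols in a constraint determine the last.

In all of these works repair is deterministic. In the neighboring theory of locally decodable codes~\cite{KT}, a decoder tosses coins and is allowed to fail with small probability. We ask what becomes of~\eqref{eq:classic} when repair is given the same freedom. The procedure picks a random set of at most $r$ coordinates, reads them, and must return the erased symbol with probability at least $1-\eps$, for every codeword. For linear codes and $\eps<1/2$ this is just ordinary locality (Lemma~\ref{linear}), which may be why the question seems not to have been raised. The closest notion we know is due to Elishco and Barg~\cite{EB}. They let a symbol of a random sequence retain a little entropy given a fixed neighborhood, and show that this increases the capacity. Their guarantee is an average over the data, and distance plays no role.

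We show that for non-linear codes the answer depends on which symbols must be repaired. Let $\eps\le1/2$ and $\eta=\log_q\frac1{1-\eps}$. If only information symbols must be repaired, then
\begin{equation}
\label{eq:new}
n\ge k+\frac{1-\eta}{r+\eta}\,k+d-2
\end{equation}
by an easy adaptation of the argument of~\cite{FY} (Theorem~\ref{lossy}). Our main construction shows that the loss in~\eqref{eq:new} really occurs. For $r\ge2$, large $k$, and $q$ at least a suitable polynomial in $k$, there are codes of large distance that meet~\eqref{eq:new} up to an additive constant. Moreover, for any fixed $r\ge2$ and $\eps>0$, there are codes of constant rate over polynomial-size alphabets that violate~\eqref{eq:classic} by $\Omega(k/\log k)$ (Corollary~\ref{tight}). Repair in these codes never returns a wrong value. It either succeeds or reports failure.

If all symbols must be repaired, there is instead a threshold at $\eps=1/3$. For $\eps<1/3$ and $q\ge(4/(1-3\eps))^{r+1}$, the bound~\eqref{eq:classic} holds with no loss, however long the code is. When $r|k$ and $r<k$, the codes meeting it have ordinary locality $r$ (Theorem~\ref{allsymbol}). The case $d=2$ of~\eqref{eq:classic} needs only information locality. It holds for $\eps<1/3$ and $q\ge2^{1/(1-3\eps)}$, and for $\eps\le1/6$ over every alphabet (Theorem~\ref{rate}). Both bounds fail for every $\eps>1/3$, over every alphabet, once $r$ is large enough. At the customary success probability $2/3$ and for large $r$, binary codes need only $0.71\,k/r$ parities (Theorem~\ref{above}). We do not determine the threshold for small alphabets, and we do not consider adaptive queries.

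The two settings differ because of reversibility. Coins are useful only if a symbol has several repair sets. If the symbols in those sets can themselves be repaired, we find two constraints within $2r+1$ coordinates, and over a large alphabet this costs more than the errors save. If they need not be repaired, irreversible constraints give each information symbol many repair sets at almost no cost. Each of these sets can then, on a small fraction of the messages, drop its local duty and carry more global information.

We realize this with Chinese remainder codes (see~\cite{GRS}), whose moduli can be tuned finely. Number-theoretic codes with ordinary locality were studied in~\cite{FGM,CGL}. Besides the sub-code method of~\cite{FY,CM}, we use the random ordering argument of Paturi, Pudl\'ak and Zane~\cite{PPZ}, which appears for local codes in~\cite{MCW,TBF}. We also use the covering by translates that relates storage codes to index codes~\cite{AHLSW,Maz}.

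\section{Preliminaries}

This section sets up the model and records two simple facts about it.

\subsection{Notation}

Codes are over a finite alphabet $\Sigma$ of size $q\ge2$. We write $[n]=\{1,\ldots,n\}$, and $\vec x|_S$ is the restriction of $\vec x\in\Sigma^n$ to $S\subseteq[n]$. Throughout, $r\ge1$ is an integer, $0\le\eps\le1/2$, and
\[\eta=\log_q\frac1{1-\eps}\in[0,1],\qquad \rho=\frac r{r+1}.\]
Entropies are taken to base $q$, and $H_q(\eps)=\eps\log_q(q-1)-\eps\log_q\eps-(1-\eps)\log_q(1-\eps)$.

\subsection{Definitions}

\begin{definition}
An $(n,K,d)_q$ \textbf{code} is a set $\cC\subseteq\Sigma^n$ of $K\ge2$ words, any two of which differ in at least $d$ coordinates. Its \textbf{dimension} is $k=\log_qK$. It is \textbf{systematic} if $k\in\Z$ and restriction to $[k]$ is a bijection from $\cC$ to $\Sigma^k$. In that case the first $k$ coordinates are the information symbols, and the others are parities.
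\end{definition}

A set $S$ \emph{determines} $i$ if codewords that agree on $S$ agree at $i$. Coordinate $i$ has \emph{ordinary locality $r$} if some $S\subseteq[n]\setminus\{i\}$ of size at most $r$ determines it.

\begin{definition}
A \textbf{rule} for coordinate $i$ is a pair $(S,f)$ with $S\subseteq[n]\setminus\{i\}$, $|S|\le r$ and $f:\Sigma^S\to\Sigma\cup\{\bot\}$. It is \textbf{correct} on $\vec x$ if $f(\vec x|_S)=\vec x|_i$. Coordinate $i$ has \textbf{locality $r$ with error $\eps$} if there is a distribution on rules for $i$ such that, for every $\vec x\in\cC$, a random rule is correct on $\vec x$ with probability at least $1-\eps$.

We speak of \textbf{information locality} when this holds for the information symbols of a systematic code, and of \textbf{all-symbol locality} when it holds for every coordinate.
\end{definition}

If a sub-code with at least two words is constant on a set $W$, we can \emph{shorten} it by deleting $W$. The distance does not decrease. The remaining coordinates keep their locality and error, since the deleted values can be substituted into the rules.

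The first fact is that linear and vector-linear codes gain nothing from errors.

\begin{lemma}
\label{linear}
Let $\Sigma$ be an abelian group and $\cC$ a subgroup of $\Sigma^n$. A coordinate that has locality $r$ with error $\eps<1/2$ has ordinary locality $r$.
\end{lemma}
\begin{proof}
By averaging, some rule $(S,f)$ for this coordinate $i$ is correct on more than half of $\cC$. If $S$ does not determine $i$, then some $\vec z\in\cC$ vanishes on $S$ but not at $i$. The rule is then correct on at most one of $\vec x$ and $\vec x+\vec z$ for each $\vec x\in\cC$, a contradiction.
\end{proof}

The second fact holds for all codes.

\begin{lemma}
\label{heavy}
Let $i$ have locality $r$ with error $\eps$, and let $(S,f)$ be a random rule for $i$. If $\Pr[S\subseteq R]>2\eps$, then $R$ determines $i$.
\end{lemma}
\begin{proof}
If two codewords agree on $R$ and differ at $i$, then every rule with $S\subseteq R$ fails on one of them. Such rules have total probability at most $2\eps$.
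\end{proof}

\section{Lower Bounds for Randomized Repair}

We begin with the bound~\eqref{eq:new}, and then remove its loss in two settings. We use the Singleton bound, which states that every $(n,K,d)_q$ code has $n\ge\log_qK+d-1$. Algorithm~\ref{alg} is the sub-code procedure of~\cite{FY}, modified to discard the codewords on which the chosen rule fails.

\begin{algorithm}
\caption{Finding sub-codes from rules that may fail}
\label{alg}
\begin{algorithmic}[1]
\State $\cC_0\gets\cC$, $j\gets0$
\While{$|\cC_j|>1$}
\State $j\gets j+1$
\State Pick $i_j\in I$ on which $\cC_{j-1}$ is not constant.
\State Pick a rule $(S_j,f_j)$ for $i_j$ that is correct on at least $(1-\eps)|\cC_{j-1}|$ words of $\cC_{j-1}$.
\State Group these words by their restriction to $S_j$, and let $\cC_j$ be a largest group.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{lossy}
Let $\cC$ be an $(n,K,d)_q$ code of dimension $k$, not necessarily an integer. Suppose that the coordinates in a set $I$ determine the codeword and have locality $r$ with error $\eps$. Then
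\[n\ge k+(1-\eta)\left(\left\lceil\frac k{r+\eta}\right\rceil-1\right)+d-1.\]
In particular, \eqref{eq:new} holds for systematic codes that have information locality $r$ with error $\eps$.
\end{theorem}
\begin{proof}
In Algorithm~\ref{alg}, the coordinate $i_j$ exists because $I$ determines the codeword, and the rule exists by averaging. The sub-code $\cC_j$ is constant on $R_j=\bigcup_{j'\le j}(S_{j'}\cup\{i_{j'}\})$, and $i_j\notin R_{j-1}$. Put $s_j=|S_j\setminus R_{j-1}|\le r$. Round $j$ forms at most $q^{s_j}$ groups, so
\[|R_j|=j+\sum_{j'\le j}s_{j'},\qquad \log_q|\cC_j|\ge k-j\eta-\sum_{j'\le j}s_{j'}\ge k-j(r+\eta).\]
Let $\ell=\lceil k/(r+\eta)\rceil-1$. The last expression is positive for $j\le\ell$, so $\cC_\ell$ is defined and has at least two words. Shortening it on $R_\ell$ and applying the Singleton bound gives $n-\ell\ge k-\ell\eta+d-1$.
\end{proof}

Each round loses a factor $1-\eps$, and in a long code these losses add up. When all symbols are repairable, we can replace a lossy round by one that gains.

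\begin{lemma}
\label{double}
Let $\cC$ have all-symbol locality $r$ with error $\eps<1/3$, and let $q\ge(4/(1-3\eps))^{r+1}$. Suppose that some coordinate $i$ does not have ordinary locality $r$. Then there are a non-empty set $W$ of size at most $2r+1$ and a sub-code $\cC'$, constant on $W$, with
\[|\cC'|>\tfrac32\,q^{-\rho|W|}\,|\cC|.\]
\end{lemma}
\begin{proof}
By Lemma~\ref{heavy}, a random rule for $i$ uses any given set with probability at most $2\eps$. Draw two independent rules $(S,f)$ and $(S',f')$ for $i$. On a fixed codeword, both are correct and $S\ne S'$ with probability at least $(1-\eps)(1-3\eps)$.

When $S\ne S'$, exchange the two rules if necessary so that $S\not\subseteq S'$. Let $j$ be the least element of $S\setminus S'$, and draw a rule $(T,g)$ for $j$ with fresh coins. On a fixed codeword, $S\ne S'$ and all three rules are correct with probability at least
\[\gamma=(1-\eps)^2(1-3\eps).\]
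We can therefore fix three such rules that are all correct on a set $\mathcal B\subseteq\cC$ of size at least $\gamma|\cC|$. There are two cases.
\begin{itemize}
\item If $i\notin T$, let $W=S\cup T\cup\{i\}$. On $\mathcal B$, the coordinates in $W\setminus\{i,j\}$ determine $j$ through $g$, and then $i$ through $f$.
\item If $i\in T$, let $W=S'\cup T\cup\{j\}$. On $\mathcal B$, the coordinates in $W\setminus\{i,j\}$ determine $i$ through $f'$, because $j\notin S'$, and then $j$ through $g$.
\end{itemize}
In both cases $i,j\in W$ and $|W|\le2r+1$, and the words of $\mathcal B$ have at most $q^{|W|-2}$ restrictions to $W$. The most frequent restriction defines a sub-code with
\[|\cC'|\ge\gamma q^{2-|W|}|\cC|\ge\gamma q^{1/(r+1)}q^{-\rho|W|}|\cC|.\]
Finally, $\gamma q^{1/(r+1)}\ge4(1-\eps)^2>3/2$.
\end{proof}

\begin{theorem}
\label{allsymbol}
Let $\cC$ be an $(n,K,d)_q$ code of dimension $k$ that has all-symbol locality $r$ with error $\eps<1/3$. Suppose $q\ge(4/(1-3\eps))^{r+1}$. Then
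\begin{enumerate}
\item $K\le\frac32\,q^{\rho(n-d+2)}$.\label{all:size}
\item If $k\in\Z$, then $n\ge k+\lceil k/r\rceil+d-2$.\label{all:bound}
\item If $r|k$, $r<k$ and $n=k+k/r+d-2$, then every coordinate has ordinary locality $r$.\label{all:structure}
\end{enumerate}
\end{theorem}
\begin{proof}
\underline{\eqref{all:size}:} Suppose first that $k\le2r$, and put $m=n-d+1$. If $k\le r+\eta$, the Singleton bound $k\le m$ gives $(r+1)k\le rm+r+\eta$. If $k>r+\eta$, Theorem~\ref{lossy} gives $k\le m-1+\eta$, so that $(r+1)k\le r(m-1+\eta)+2r$. Either way $k\le\rho(m+1)+\eta$, and the claim follows from $q^\eta<3/2$.

For $k>2r$ we use induction on $n$. Take any coordinate $i$. If a set $S\not\ni i$ of size at most $r$ determines it, let $W=S\cup\{i\}$ and fix the most frequent restriction to $S$. As $|S|\le\rho|W|$, this leaves at least $q^{-\rho|W|}K$ words. If there is no such $S$, Lemma~\ref{double} provides a set $W$ and a sub-code with the same guarantee. Since $\rho|W|\le\rho(2r+1)<2r$, the sub-code has at least two words. Shortening it and applying the inductive hypothesis yields
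\[q^{-\rho|W|}K\le\tfrac32\,q^{\rho(n-|W|-d+2)}.\]

\underline{\eqref{all:bound}:} As $(3/2)^{r+1}<q$, item~\eqref{all:size} gives $(r+1)k<r(n-d+2)+1$. Both sides are integers, so $n-d+2\ge k+k/r$, and we may round up.

\underline{\eqref{all:structure}:} Here $k=\rho(n-d+2)\ge2r$. If some coordinate did not have ordinary locality $r$, Lemma~\ref{double} would give a sub-code, constant on $W$, of size greater than
\[\tfrac32\,q^{k-\rho|W|}=\tfrac32\,q^{\rho(n-|W|-d+2)}>1.\]
Its shortening would contradict~\eqref{all:size}.
\end{proof}

By item~\eqref{all:structure}, the structure theorems of~\cite{FY}, including reversibility, apply to the systematic codes that attain equality there.

We next consider the case $d=2$ of~\eqref{eq:classic}. Here information locality suffices, and the alphabet need not grow with $r$. The idea is to reweight the repair sets so that any set of coordinates reveals at least as much about a symbol as the total weight of the repair sets it contains.

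\begin{theorem}
\label{rate}
Let $\cC$ be a systematic $(n,q^k,d)_q$ code that has information locality $r$ with error $\eps$. If $H_q(\eps)+2\eps\le1$, then
\[n\ge k+\left\lceil\frac kr\right\rceil.\]
The hypothesis holds if $\eps<1/3$ and $q\ge2^{1/(1-3\eps)}$, and it holds for every $q$ if $\eps\le1/6$.
\end{theorem}
\begin{proof}
Let $X$ be a uniformly random codeword, and fix $i\in[k]$. For $R\subseteq[n]\setminus\{i\}$ put
\[g_i(R)=1-H\bigl(X|_i\ \big|\ X|_R\bigr).\]
This lies in $[0,1]$ and is monotone in $R$. Let $\nu(S)$ be the probability that a random rule for $i$ uses the set $S$. By Fano's inequality,
\[G:=\sum_S\nu(S)g_i(S)\ge1-H_q(\eps)\ge2\eps.\]
These inequalities show that $G>0$, also when $\eps=0$. Define the distribution $\mu(S)=\nu(S)g_i(S)/G$. We claim that for every $R$,
\begin{equation}
\label{eq:reweight}
g_i(R)\ge\sum_{S\subseteq R}\mu(S).
\end{equation}
If $\sum_{S\subseteq R}\nu(S)>2\eps$, then $g_i(R)=1$ by Lemma~\ref{heavy}. Otherwise, monotonicity bounds the right-hand side by $2\eps\,g_i(R)/G\le g_i(R)$. This proves the claim.

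The information symbols are independent and uniform, so $g_i(S)=0$ for $S\subseteq[k]\setminus\{i\}$. Hence every set in the support of $\mu$ contains at most $r-1$ information symbols.

Now list the parities first, followed by the information symbols in uniformly random order. Let $R_i$ be the set of coordinates before $i$. Each set in the support of $\mu$ lies in $R_i$ with probability at least $1/r$, so~\eqref{eq:reweight} gives $\E\,g_i(R_i)\ge1/r$. By the chain rule,
\[k=H(X)\le(n-k)+\sum_{i\in[k]}\bigl(1-\E\,g_i(R_i)\bigr)\le n-\frac kr.\]

For the last assertion, note that $H_q(\eps)\le\eps+H_2(\eps)/\log_2q$. With $H_2(\eps)\le1$, this gives the first case. For the second, $H_2(1/6)<0.651$, and hence $H_q(1/6)<0.58$ for $q\ge3$.
\end{proof}

\section{Constructions}

We first show that Theorem~\ref{lossy} is nearly tight for information locality, and then that the constant $1/3$ in Theorems~\ref{allsymbol} and~\ref{rate} cannot be raised. The first construction uses a theorem of Ingham~\cite{Ing}: for all sufficiently large $y$, the interval $(y,y+y^{2/3}]$ contains a prime.

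\begin{theorem}
\label{crt}
There is an absolute constant $t_0$ such that the following holds. Let $r\ge2$ and $k,t\ge t_0$ be integers, let $0\le\eps\le1/2$, and put $n=k(r+t^5)$. For every integer $q\ge n^{5(r+1)}$ there is a systematic $(n,q^k,d)_q$ code that has information locality $r$ with error $\eps$ and satisfies
\[n\le k+\frac{1-\eta}{r+\eta}\,k+d+6+\frac{9rk}{t\ln q}.\]
On every codeword, each of its rules returns either the correct symbol or $\bot$.
\end{theorem}
\begin{proof}
Set
\[p=1-\eps,\quad \tau=1+\frac1t,\quad D=t^5,\quad B=(pq)^{1/(r+1)},\quad \Lambda=\frac qB=q^{(r+\eta)/(r+1)}.\]
Then $B\ge n^4$, $q\ge B^3$ and $\Lambda\ge B^2$. Each information symbol will have its own $r-1$ parities called \emph{helpers} and $D$ parities called \emph{spares}. A message will be represented by an integer of size about $q^k$, and each coordinate will store residues of that integer. We arrange that every coordinate on which two codewords agree contributes a factor of about $\Lambda$ to the difference of their integers.

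\underline{Primes:} Say that a prime is \emph{near} $y$ if it lies in $[y,\tau y]$. For $y\ge B/2$, Ingham's theorem gives at least $y^{1/3}/(2t)-1$ primes near $y$. This is at least $2n$ when $t_0$ is large, because $t\le n^{1/5}$. Let
\[A_1=B^2,\qquad A_j=B\quad(1<j<r),\qquad A_r=B/p,\]
so that $A_1\cdots A_r=q$. For each $i\in[k]$, choose primes
\begin{align*}
&a_{i,j}\text{ near }A_j\quad(j\in[r]), && c_{i,j}\text{ near }q/(\tau^2A_j)\quad(j\in[r-1]),\\
&e_{i,\ell}\text{ near }\Lambda/\tau^4\quad(\ell\in[D]), && e'_{i,\ell}\text{ near }\Lambda/(10t)\quad(\ell\in[D]).
\end{align*}
All the targets are at least $B/2$ and we need at most $2n$ primes, so we can take all of them distinct. Put $M_i=\prod_ja_{i,j}$ and $M=\prod_iM_i$. Then $q\le M_i\le\tau^rq$.

\underline{Encoding:} Identify $\Sigma$ with $\{0,\ldots,q-1\}$. Given $\vec u\in\Sigma^k$, let $m_0\in[0,M)$ be the integer with $m_0\equiv\vec u|_i\pmod{M_i}$ for all $i$. We represent $\vec u$ by $m=m_0+Mz$, where the integer $z\in[0,q^4)$ depends on $\vec u$ and is chosen below.

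Information coordinate $i$ stores $\vec u|_i$. Its $j$-th helper stores $m\bmod a_{i,j}c_{i,j}$, which fits because $a_{i,j}c_{i,j}\le q$. Its $\ell$-th spare is in one of three modes. Write $a=a_{i,r}$, $e=e_{i,\ell}$ and $e'=e'_{i,\ell}$.
\begin{itemize}
\item The spare is \emph{full} if $(m\bmod e)<p\tau e$. It then stores $m\bmod e$ and $m\bmod a$.
\item If fewer than $\lceil pD\rceil$ spares of $i$ are full, the shortfall is made up by declaring the first few other spares \emph{forced}. A forced spare stores $m\bmod e'$ and $m\bmod a$.
\item Every remaining spare is \emph{idle}, and stores only $m\bmod e$.
\end{itemize}
We represent the three modes by disjoint parts of $\Sigma$. To see that there is room, note that $ap\tau e\le q/\tau$, that $ae'\le\tau^2q/(5t)\le q/(4t)$, and that $a+e\le5q/B\le q/(4t)$. So the number of possible contents is at most
\[a(p\tau e+1)+ae'+e\le q-\frac q{t+1}+\frac q{2t}\le q.\]

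\underline{Repair:} To repair $i$, read its $r-1$ helpers and one uniformly random spare. If the spare is idle, return $\bot$. This happens with probability at most $\eps$. Otherwise we know $m\bmod a_{i,j}$ for all $j\in[r]$, and so we know $m\bmod M_i=\vec u|_i$.

\underline{Choice of $z$:} We show that for every message, some $z$ produces at most $16k/t^2$ forced spares. If $p\tau\ge1$ then all spares are full, so assume $p\tau<1$. Choose $z$ uniformly and fix $i$. Let $Y_\ell$ indicate that spare $\ell$ of $i$ is full, and put
\[\pi_\ell=\frac{\lceil p\tau e_{i,\ell}\rceil}{e_{i,\ell}}\ge p+\frac1{2t},\qquad Z=\sum_{\ell\in[D]}(\pi_\ell-Y_\ell).\]
If the residues $m\bmod e_{i,\ell}$ were independent and uniform, the fourth moment of $Z$ would be at most $D/4+3D^2/16\le D^2$.

Now expand $Z^4$ into $D^4$ terms. Each term has absolute value at most $1$. It is periodic in $z$ modulo the product of the distinct primes it involves, which is at most $\Lambda^4$. Over a full period the relevant residues are independent and uniform, since these primes do not divide $M$. So the expectation of each term is within $2\Lambda^4/q^4=2/B^4$ of its value in the independent case, and
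\[\E Z^4\le D^2+2D^4/B^4\le2D^2.\]
Let $F_i$ be the number of forced spares of $i$. If $F_i>0$, then $\sum_\ell Y_\ell<pD$, so $Z>D/(2t)$. In that case also $F_i\le pD+1-\sum_\ell Y_\ell\le Z$, as $D/(2t)\ge1$. Thus $F_i\le(2t/D)^3Z^4$ always holds, and
\[\E F_i\le16t^3/D=16/t^2.\]
Summing over $i$, we can fix $z$ with $\sum_iF_i\le16k/t^2$.

\underline{Distance:} Distinct messages are represented by integers with $0<|m-m'|<q^4M\le q^{k+4}\tau^{rk}$. Suppose that their codewords agree on a set $U$ of $w\le2k$ coordinates. We collect divisors of $m-m'$ as follows.
\begin{itemize}
\item A spare in $U$ has the same mode in both codewords. If it is full or idle, take $e_{i,\ell}\ge\Lambda/\tau^4$. If it is forced, take $e'_{i,\ell}\ge\Lambda/(10t)$.
\item If helper $j\ge2$ of $i$ is in $U$, take $c_{i,j}\ge\Lambda/\tau^2$.
\item Consider coordinate $i$ together with its first helper. If only $i$ is in $U$, take $M_i\ge\Lambda$. If only the helper is, take $a_{i,1}c_{i,1}\ge q/\tau^2\ge\Lambda/\tau^2$. If both are, take $M_ic_{i,1}\ge q^2/(\tau^2B^2)=\Lambda^2/\tau^2$.
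\end{itemize}
No prime is used twice, so the product of these numbers divides $m-m'$. Therefore
\[(\Lambda/\tau^4)^w\,(10t)^{-16k/t^2}\le q^{k+4}\tau^{rk}.\]
We have $\ln\tau\le1/t$, and $16\ln(10t)\le t$ when $t_0$ is large. Taking logarithms and using $w\le2k$ gives
\[\frac{r+\eta}{r+1}\,w\le k+4+\frac{(r+9)k}{t\ln q}.\]
Since $r\ge2$, we have $(r+1)/(r+\eta)\le3/2$ and $\frac32(r+9)\le9r$. Hence
\begin{equation}
\label{eq:agree}
w\le k+\frac{1-\eta}{r+\eta}\,k+6+\frac{9rk}{t\ln q}.
\end{equation}
As $\ln q\ge9r$, the right-hand side is at most $3k/2+6+k/t<2k$. So two distinct codewords cannot agree on $2k$ coordinates, and~\eqref{eq:agree} applies to their entire agreement set. Taking $d$ to be the minimum distance, \eqref{eq:agree} holds with $w=n-d$.
\end{proof}

\begin{corollary}
\label{tight}
Fix $r\ge2$ and $0<\eps\le1/2$, and let $k$ be sufficiently large. Consider systematic $(n,q^k,d)_q$ codes that have information locality $r$ with error $\eps$.
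\begin{enumerate}
\item For every $q\ge(k^6+rk)^{5(r+1)}$, the least value of $n-k-d$ among these codes lies between $\frac{1-\eta}{r+\eta}k-2$ and $\frac{1-\eta}{r+\eta}k+7$.\label{tight:additive}
\item There is such a code with $n=O(k)$, $q=n^{5(r+1)}$ and
\[n\le k+\frac kr+d-\Omega\!\left(\frac k{\log k}\right),\]
where the implied constants depend only on $r$ and $\eps$.\label{tight:rate}
\end{enumerate}
\end{corollary}
\begin{proof}
\underline{\eqref{tight:additive}:} Combine Theorem~\ref{lossy} with Theorem~\ref{crt} for $t=k$, using $\ln q\ge9r$.

\underline{\eqref{tight:rate}:} We have
\[\frac kr-\frac{1-\eta}{r+\eta}\,k=\frac{\eta(r+1)}{r(r+\eta)}\,k\ge\frac{\eta k}r\ge\frac{\eps k}{r\ln q}.\]
So Theorem~\ref{crt} with $t=\max(t_0,\lceil18r^2/\eps\rceil)$ gives $n\le k+k/r+d+6-\eps k/(2r\ln q)$.
\end{proof}

The constraints of these codes are far from reversible. If $k>r$, some two distinct codewords agree on coordinate $i$ and on its $r-1$ helpers, and they agree on fewer than $2k$ coordinates in all. So for $t=k$, these $r$ symbols determine fewer than $2k$ of the $k^5$ spares of $i$.

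We turn to errors above $1/3$. Now even the rate bound fails, and it fails with all symbols repairable. The starting point is that one extra word can be added to a product of two parity checks.

\begin{theorem}
\label{above}
Let $q\ge2$.
\begin{enumerate}
\item For every $r\ge1$ there are arbitrarily long $(n,q^k,2)_q$ codes, with $k\in\Z$ and $n<k+k/r$, that have all-symbol locality $r$ with error $\frac{r+1}{3r+2}$.\label{above:fixed}
\item For every $\eps>1/3$ there is $\theta=\theta(q,\eps)<1$ such that the following holds for all $r$ sufficiently large in terms of $q$ and $\eps$. There are arbitrarily long systematic $(n,q^k,2)_q$ codes, with $n\le k+\theta k/r$, that have all-symbol locality $r$ with error $\eps$.\label{above:systematic}
\item For $q=2$, the conclusion of~\eqref{above:systematic} holds with $\eps=1/3$ and $\theta=0.71$.\label{above:binary}
\end{enumerate}
\end{theorem}
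\begin{proof}
Every code below has all-symbol locality with error less than $1/2$, and so has distance at least $2$ by Lemma~\ref{heavy}.

\underline{\eqref{above:fixed}:} Let $\Sigma=\Z_q$ and $b=r+1$, and split $2b$ coordinates into blocks $A$ and $A'$ of size $b$. Let $\cC_0$ consist of the words in which both blocks have sum $1$, together with the zero word. To repair $i\in A$, choose uniformly from the following list of $3b-1$ rules. The case $i\in A'$ is symmetric.
\begin{enumerate}
\item[(a)] ($b$ copies.) Read $A\setminus\{i\}$ and return $1$ minus the sum of the symbols read.
\item[(b)] ($b-1$ copies.) Do the same, but return $0$ if all the symbols read are $0$.
\item[(c)] (One rule for each $j\in A'$.) Read $A'\setminus\{j\}$. Return $0$ if all the symbols read are $0$, and $1$ otherwise.
\end{enumerate}
On the zero word, (b) and (c) are correct. On a word that is non-zero on $A\setminus\{i\}$, (a) and (b) are correct. Any other codeword has value $1$ at $i$ and is non-zero on $A'$, so (a) and at least $b-1$ of the rules (c) are correct. Thus at least $2b-1$ rules are always correct, and the error is at most $\frac b{3b-1}=\frac{r+1}{3r+2}$.

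We have $|\cC_0|=q^{2b-2}+1=q^{2(b-\theta_0)}$ for some $0<\theta_0<1$. The power $\cC_0^N$ has length $n=2bN$ and a sub-code of dimension $k=\lfloor2N(b-\theta_0)\rfloor$. For large $N$ we get $k+k/r=kb/(b-1)>n$.

\underline{\eqref{above:systematic}:} Fix $b\ge2$ with $b/(3b-1)\le\eps$, and let $\cC_0$ and $\theta_0$ be as above. Thus $\cC_0$ has locality $b-1$ with error $\eps$, and $b$ no longer depends on $r$. Fix any $\theta\in(\theta_0,1)$.

The code $\cC_0^N$ has density $q^{-2\theta_0N}$ in $\Z_q^{2bN}$. Let $h=\lceil2\theta_0N+\log_q(2bN\ln q+1)\rceil$. A given point is missed by $q^h$ independent random translates of $\cC_0^N$ with probability at most $\exp(-q^{h-2\theta_0N})<q^{-2bN}$. Hence there are vectors $\vec v_\lambda$, indexed by $\lambda\in\Z_q^h$, such that the sets $\vec v_\lambda+\cC_0^N$ cover $\Z_q^{2bN}$. Fix $N$ so large that $h+1<2\theta N$.

For large $r$, put $s=\lfloor(r+1-h)/b\rfloor$ and $k=2bNs$. Cut a message into $2bN$ segments of length $s$, and let $\vec\sigma$ be the vector of segment sums. Choose $\lambda$ with $\vec y=\vec\sigma-\vec v_\lambda\in\cC_0^N$. The parities are the $h$ entries of $\lambda$ and their sum, so each parity has ordinary locality $h\le r$.

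To repair a symbol of segment $j$, draw a rule $(S,f)$ for coordinate $j$ of $\cC_0^N$. Read $\lambda$, the segments indexed by $S$, and the rest of segment $j$. These are at most $h+bs-1\le r$ symbols, and they determine $\vec y|_S$. With probability at least $1-\eps$ the rule returns $\vec y|_j$, which gives the sum of segment $j$ and hence the missing symbol.

As $r\to\infty$ we have $k/r\to2N$, so $n-k=h+1\le\theta k/r$ for large $r$. Powers of this code give arbitrarily long examples.

\underline{\eqref{above:binary}:} Let $b=2$, and let $\cC_0$ instead be the six binary words of length $4$ and weight $2$. Each symbol differs from exactly two of the other three. So complementing a random other symbol gives locality $1$ with error $1/3$. Here $\theta_0=2-\frac12\log_26<0.708$, and the proof of~\eqref{above:systematic} applies with $\theta=0.71$.
\end{proof}

\end{document}
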